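\documentclass{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\LS}{\mathrm{LS}}

\newtheorem{remark}[theorem]{Remark}

\title{Rational iterations for weighted and structured Total Least Squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Total Least Squares (TLS) solution of $Ax\approx b$ can be computed by a Gauss--Newton iteration which is rational in the data and converges linearly from almost every starting point. We characterize the problems that admit an iteration with these properties. For a rational objective function with a generically unique minimizer, a rational iteration converging from almost every point always exists. It can be made contracting at the solution if and only if finitely many simultaneous polynomial inequalities single out the minimizer on the Zariski closure of its graph, for generic data. For $A\in\R^{m\times n}$, this condition fails in weighted TLS with three pairwise non-proportional row covariances and $m\ge n+2$, and in Hankel TLS with $m\ge n+3$. In those problems, every rational iteration which is contracting at the solution is also attracted by a wrong local minimizer, for an open set of data.
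\end{abstract}

\section{Introduction}

Total Least Squares (TLS) methods treat an overdetermined system
$$
 Ax\approx b,\qquad A\in\R^{m\times n},\qquad b\in\R^m\qquad (m>n),
$$
by looking for the smallest correction of the matrix $C=(A\mid b)$ that makes it consistent. The error model decides which corrections are allowed and how they are measured \cite{GVL,MVH}.

\begin{definition}[TLS problem]
Let $\LL$ be a linear space of real $m\times(n+1)$ matrices, with a norm $\|\cdot\|_\LL$ induced by an inner product. A solution of the TLS problem with data $(A\mid b)\in\LL$ is a vector $x$ attaining
$$
 \min_{x\in\R^n,\ (E\mid f)\in\LL}\|(E\mid f)\|_\LL
 \quad\text{subject to}\quad (A+E)x=b+f .
$$
\end{definition}

We consider two standard instances.
\begin{itemize}
\item In the {\em weighted problem}, $\LL$ contains all matrices, and a matrix with rows $e_i^T$ has squared norm $\sum_i e_i^TV_i^{-1}e_i$. The covariances $V_1,\dots,V_m$ are fixed positive definite matrices. Two rows are in the same {\em class} if their covariances are proportional, and $\ell$ denotes the number of classes.
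\item In the {\em Hankel problem}, $\LL$ is the space of Hankel matrices with the Frobenius norm.
\end{itemize}

Classical TLS is the weighted problem with $V_i=I$. For that problem, Fasino and Fazzi \cite{FF} found a step length which turns the Gauss--Newton method into
\begin{equation}\label{eq:FF}
 \begin{pmatrix}x_{k+1}\\-1\end{pmatrix}\ \propto\
 (C^TC)^{-1}\begin{pmatrix}x_k\\-1\end{pmatrix}.
\end{equation}
Thus a nonconvex problem is solved globally, at a linear rate, by repeating one rational formula. Many iterations have been proposed for weighted and structured problems \cite{DM,EW,RPG,UM}, but they are local methods; see \cite{NP} for a recent survey. Global solutions have been obtained by computing all stationary points \cite{ED,OSS} or by semidefinite relaxations \cite{NDG}.

We ask whether some counterpart of \eqref{eq:FF}, however complicated, exists for these problems. The presence of non-global local minimizers does not settle the question, since an iteration need not decrease the objective function. Neither do NP-hardness results such as \cite{GG}, which say nothing about a problem of fixed size.

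The closest earlier work concerns polynomial equations. Answering a question of Smale \cite{Smale}, McMullen \cite{McM} proved that no complex rational iteration in one variable is generally convergent for polynomials of degree at least four. Doyle and McMullen \cite{DMcM} characterized the equations solvable by towers of such iterations, and Shub and Smale \cite{SS} showed that the obstruction disappears if complex conjugation is allowed. In our setting all real arithmetic is available, but one particular root must be found, and the obstruction is of a different kind.

We first fix some notation. In both problems above, the map $C\mapsto Cy$ from $\LL$ to $\R^m$ is onto for every $y\ne0$. Its product with its adjoint is therefore a positive definite matrix $\Gamma(y)$, quadratic in $y$; in the weighted problem $\Gamma(y)=\mathrm{Diag}(y^TV_iy)$. The backward error of $x$ is the value at $y=(x^T,-1)^T$ of the function $\eta$ given by
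\begin{equation}\label{eq:eta}
 \eta(y)^2=(Cy)^T\,\Gamma(y)^{-1}(Cy).
\end{equation}
We regard $\eta$ as a function on projective space. A local minimizer is {\em nondegenerate} if the Hessian of $\eta^2$ there is positive definite.

\begin{lemma}\label{lem:generic}
In both problems, for almost every $C\in\LL$ the function $\eta$ has exactly one minimizer $y$. This minimizer is nondegenerate and $y_{n+1}\neq0$.
\end{lemma}

\begin{proof}
Almost every $C$ has full rank and has a unique nearest point $\hat C$ in the closed set of rank deficient matrices of $\LL$. The rank of $\hat C$ is $n$. Otherwise we could reduce the distance by adding a rank-one matrix of $\LL$, as these matrices span $\LL$. Hence the minimizer, which is the kernel of $\hat C$, is unique.

The rank $n$ matrices of $\LL$ form a manifold, diffeomorphic to an open part of the vector bundle $\{(y,\hat C):\hat Cy=0\}$ over projective space, and $C-\hat C$ is normal to it. The normal spaces along the hypersurface $y_{n+1}=0$ cover a null set. The focal points of the manifold also form a null set \cite[\S6]{Milnor}. If $C$ is not focal, the squared distance from $C$ has a positive definite Hessian at $\hat C$, and the Hessian of $\eta^2$ is a Schur complement of it.
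\end{proof}

Section 2 treats any rational objective function with a generically unique minimizer. We show that a rational iteration converging from almost every point always exists, and we give a necessary and sufficient condition for the existence of one that is also contracting at the solution. Section 3 shows that the condition holds for the weighted problem if $\ell=1$, or if $\ell=2$ and $n=1$. It fails if $\ell\ge3$ and $m\geq n+2$, and it fails for the Hankel problem if $m\ge n+3$. The failure persists if each step may use a limited number of comparisons, none of which is a tie at the solution. Section 4 discusses the scope of these results, and Appendix \ref{app} constructs the iterations.

\section{Global convergence and polynomial inequalities}

Let $\phi(c,x)$ be a real rational function of the data $c\in\R^N$ and the unknown $x\in\R^n$. We assume that, for almost every $c$, it has a unique global minimizer $\xi(c)$, called the solution. By Lemma \ref{lem:generic}, this covers both TLS problems, with $\phi=\eta^2$.

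\subsection{Rational iterations}

To allow for auxiliary variables, we let an iteration act on $\R^d$ with $d\ge n$, and we identify $x\in\R^n$ with $(x,0)\in\R^d$.

\begin{definition}\label{def:it}
A {\em rational iteration} of dimension $d$ is a recurrence $z_{k+1}=T(c,z_k)$ in $\R^d$, where $T$ is a real rational map of $(c,z)$. It is
\begin{itemize}
\item {\em globally convergent} if, for almost every $c$ and almost every $z_0$, the sequence is well defined and tends to $\xi(c)$;
\item {\em contracting at $(c,x)$} if $T$ is defined there, $T(c,x)=x$, and the Jacobian $\partial_zT(c,x)$ has spectral radius less than one;
\item {\em linearly convergent} if it is contracting at $(c,\xi(c))$ for almost every $c$.
\end{itemize}
\end{definition}

The last notion is Ostrowski's condition for local convergence \cite[\S10.1]{OR}, and it includes superlinear methods. There is no bound on $d$ or on the degree of $T$, and the coefficients of $T$ may depend in any way on the covariances. If a method has auxiliary variables $w$ whose limit is a rational function $\bar w(c,x)$ of the data and the solution, it takes the above form in the variables $(x,w-\bar w(c,x))$. This applies to previous iterates, to the correction $(E\mid f)$, and to Lagrange multipliers.

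The iteration \eqref{eq:FF} is globally and linearly convergent. Its Jacobian at the solution has eigenvalues $(\sigma_{n+1}/\sigma_i)^2$, $i\le n$, where $\sigma_1\geq\dots\geq\sigma_{n+1}$ are the singular values of $C$.

\begin{lemma}\label{lem:SC}
For each rational iteration of dimension $d$ there are polynomials $f_1,\dots,f_d$ and $g_0,\dots,g_d$ in $(c,x)$ such that the iteration is contracting at $(c,x)$ if and only if
\begin{equation}\label{eq:SC}
 g_0\ne0,\qquad f_1=\dots=f_d=0,\qquad g_1>0,\ \dots,\ g_d>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $g_0$ be the least common denominator of $T$, and let the $f_i$ be the entries of $g_0(T-z)$, all evaluated at $z=x$. By the Schur--Cohn criterion \cite{KN}, the zeros of a real monic polynomial of degree $d$ lie in the open unit disk if and only if a certain symmetric $d\times d$ matrix, polynomial in its coefficients, is positive definite. Apply this to the characteristic polynomial of $\partial_zT$. The leading principal minors, multiplied by even powers of $g_0$, give $g_1,\dots,g_d$.
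\end{proof}

\subsection{A criterion}

The graph of $\xi$ is a semialgebraic set of dimension $N$. Let $\VV$ be the union of the $N$-dimensional irreducible components of its Zariski closure. We call $x\in\R^n$ a {\em candidate} for $c$ if $(c,x)\in\VV$. Each component of $\VV$ contains the graph of $\xi$ over some open set. Hence almost every $c$ has finitely many candidates, among them $\xi(c)$, and the following principle holds.
\begin{itemize}
\item[(P)] If a polynomial in $(c,x)$ is zero (respectively, nonzero) at the solution for almost every $c$, then it is zero (respectively, nonzero) at all candidates for almost every $c$.
\end{itemize}
In particular, for almost every $c$ the candidates are stationary points of $\phi(c,\cdot)$.

We call the problem {\em basic} if there are polynomials $g_1,\dots,g_s$ in $(c,x)$ such that, for almost every $c$, the solution is the one and only candidate at which they are all positive. The name comes from the generically basic sets of real algebraic geometry \cite{ABR}.

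\begin{theorem}\label{thm:main}
Let $\phi$ be a rational function with a unique global minimizer for almost all data.
\begin{enumerate}
\item There is a globally convergent rational iteration of dimension $\max\{n,3\}$.
\item There is a globally and linearly convergent rational iteration if and only if the problem is basic. Such an iteration of dimension $d$ yields a description by $d$ inequalities, and a description by $s$ inequalities yields such an iteration of dimension $\max\{n,s+1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two existence statements are proved in Appendix \ref{app}. Conversely, let $T$ be globally and linearly convergent. For almost every $c$, the conditions \eqref{eq:SC} hold at the solution, and by (P) the first two of them hold at every candidate. A second candidate with $g_1,\dots,g_d>0$ would then attract an open set of starting points, contrary to global convergence.
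\end{proof}

\begin{remark}\label{rem:merit}
\rm If a problem is not basic, no rational reformulation removes its spurious local minimizers. More precisely, let $W(c,z)$ be a rational function with a nondegenerate local minimum at $z=\xi(c)$ for almost every $c$. By (P), the candidates are stationary points of $W$. The leading minors of the Hessian of $W$ cannot single out the solution. So $W$ has another strict local minimizer for a set of data of positive measure.
\end{remark}

\section{Weighted and structured problems}

We prove the negative results for a wider class of methods. An {\em iteration with $\kappa$ comparisons} is a binary tree of depth at most $\kappa$. Each inner node tests whether a polynomial in $(c,z)$ is positive, and each leaf carries a rational map, which is applied when that leaf is reached. The iteration is contracting at $(c,x)$ if no polynomial tested at that point vanishes there and the selected map is contracting. Linear convergence is then defined as before. The case $\kappa=0$ is that of Definition \ref{def:it}.

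\subsection{Signs of analytic functions}

We say that a statement holds {\em for graded} $\omega=(\omega_1,\dots,\omega_k)$ if it holds whenever the $\omega_i$ are nonzero and $|\omega_1|,|\omega_2|,\dots$ are chosen in this order, each one sufficiently small in terms of the preceding ones. The signs are arbitrary. The next lemma is an elementary form of the theory of fans, which underlies Br\"ocker's criterion for basic sets \cite{ABR}.

\begin{lemma}\label{lem:sign}
Let $g\not\equiv0$ be a quotient of functions analytic near $0\in\R^k$. There is a monomial $\pm\omega_1^{\nu_1}\cdots\omega_k^{\nu_k}$ which has the same sign as $g(\omega)$ for graded $\omega$.
\end{lemma}

\begin{proof}
We may assume that $g$ is analytic. Write $g=\omega_k^{\nu_k}h$ with $h(\omega_1,\dots,\omega_{k-1},0)\not\equiv0$. Apply induction to this restriction, and then use continuity in $\omega_k$.
\end{proof}

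For $t\in\R^{2r}$ with nonzero entries, define its {\em pattern} $\sigma\in\mathbb{F}_2^{2r}$ by setting $\sigma_i=1$ exactly when $t_i>0$. The patterns on which a monomial is positive form an affine hyperplane, the whole space, or the empty set. We shall compare these sets with
$$
 \Sigma=\{\sigma:\ \sigma_{2j-1}\sigma_{2j}=0,\ j=1,\dots,r\},
 \qquad |\Sigma|=3^r .
$$
This set arises from the quadratic forms
$$
 q_j(p,p')=p^2-2(t_{2j-1}+t_{2j})\,pp'+(t_{2j-1}-t_{2j})^2\,p'^2 .
$$

\begin{lemma}\label{lem:q}
For graded $t$, the product $q_1\cdots q_r$ is positive on the quadrant $p,p'\ge0$, $(p,p')\neq0$, if $\sigma\in\Sigma$, and takes negative values there otherwise.
\end{lemma}

\begin{proof}
The discriminant of $q_j$ is $16t_{2j-1}t_{2j}$, so $q_j$ is positive definite when the two parameters have opposite signs. When both are negative, its coefficients are positive. When both are positive, $q_j(p,1)$ has the simple positive zeros $(\sqrt{t_{2j-1}}\pm\sqrt{t_{2j}})^2$, which for graded $t$ are not zeros of another factor.
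\end{proof}

The role of quartics such as $q_j(x^2,1)$ is akin to Delzell's theorem \cite{Del} that representations of nonnegative polynomials as sums of squares require case distinctions. Lower bounds on the number of sign tests go back to Rabin \cite{Rabin}.

\subsection{Test families}

We now reproduce the set $\Sigma$ inside a TLS problem. Adding a large multiple of a matrix $K$ to the data forces the minimizer toward the kernel of $K$, and this reduces the number of unknowns.

\begin{definition}
A {\em test family of order $r$} consists of a matrix $K\in\LL$ with kernel $\Pi$, a unit vector $v_0\in\Pi$, and matrices $C_t\in\LL$, analytic in $t$ near $0\in\R^{2r}$, with the following property. The function
$$
 \psi_t(v)=\min_{a\in\Pi^\perp}\,(C_tv+Ka)^T\,\Gamma(v)^{-1}(C_tv+Ka)
$$
on the projective space of $\Pi$ is stationary at $v_0$ for all $t$. For graded $t$, the point $v_0$ is a nondegenerate local minimizer; it is the only global minimizer if $\sigma\in\Sigma$, and it is not a global minimizer if $\sigma\notin\Sigma$.
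\end{definition}

\begin{lemma}\label{lem:key}
Suppose that there is a test family of order $r$. Then every linearly convergent iteration with $\kappa<r$ comparisons is contracting at a non-global local minimizer of $\eta$, for all data in a nonempty open set.
\end{lemma}

\begin{proof}
{\em Step 1: a family of stationary points.}
For $\varepsilon\ne0$, $U\in\LL$, a unit vector $v\in\Pi$ and $a\in\Pi^\perp$, put
$$
 C=C_t+U+K/\varepsilon,\qquad y=v+\varepsilon a .
$$
Then $Cy=(C_t+U)y+Ka$. So $\Phi(v,a)=\eta(y)^2$ extends analytically, in all variables, to $\varepsilon=0$. At $(\varepsilon,U)=0$ it is a strictly convex quadratic function of $a$, with minimum $\psi_t(v)$. It therefore has a stationary point $(v_0,a_t)$, analytic in $t$, whose Hessian $H_t$ is positive definite for graded $t$.

Since $H_0$ may be singular, we continue this point by Tougeron's rescaling \cite{Tou}. In local coordinates $\zeta$ centered at $(v_0,a_t)$, the gradient of $\Phi$ is $H_t\zeta+R$, where each term of $R$ contains two entries of $\zeta$ or one entry of $(\varepsilon,U)$. Set $\Delta=\det H_t$, $\zeta=\Delta\zeta'$ and $(\varepsilon,U)=\Delta^2(\varepsilon',U')$. Then $R=\Delta^2R'$ with $R'$ analytic, and the gradient becomes
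$$
 \Delta H_t\big(\zeta'+\mathrm{adj}(H_t)R'\big).
$$
Both $R'$ and $\partial_{\zeta'}R'$ vanish when $(\zeta',\varepsilon',U')=0$. The implicit function theorem, applied to the last factor, gives a stationary point $(v,a)$ which is analytic in $\omega=(t,\varepsilon',U')$ near $0$ and equals $(v_0,a_t)$ when $(\varepsilon',U')=0$. Let $C(\omega)$ and $y(\omega)$ be the corresponding matrix and vector.

{\em Step 2: optimality.}
Fix a graded $t$, and let $(\varepsilon',U')$ be small with $\varepsilon'\neq0$. By continuity, $y(\omega)$ is a nondegenerate local minimizer of $\eta$, and it is not a global one if $\sigma\notin\Sigma$.

Let $\sigma\in\Sigma$. The minimum of $\eta$ is at most $\eta(v_0)$, which stays bounded as $(\varepsilon,U)\to0$. Any unit minimizer $\tilde y$ thus has $\|C\tilde y\|=O(1)$ and $\|K\tilde y\|=O(\varepsilon)$. Up to scaling, $\tilde y=\tilde v+\varepsilon\tilde a$ with $\|\tilde v\|=1$ and $\tilde a$ bounded. On compact sets $\Phi$ converges in the $C^2$ norm to a function whose only minimizers are the nondegenerate points $\pm(v_0,a_t)$. Hence $y(\omega)$ is the only global minimizer.

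By Lemma \ref{lem:generic}, it follows that $y_{n+1}(\omega)\not\equiv0$. So the entries of $C(\omega)$ and of $x(\omega)=-(y_1,\dots,y_n)^T/y_{n+1}$ are quotients of analytic functions.

{\em Step 3: counting.}
Consider the polynomials at the inner nodes of the tree, and those that Lemma \ref{lem:SC} attaches to its leaves. Evaluated at $(C(\omega),x(\omega))$, each one vanishes identically or is covered by Lemma \ref{lem:sign}. Fix a graded $\omega$, and change the signs of $t$ in all possible ways. After a slight change of $U'$, which preserves all signs and the conclusions of Step 2, the $4^r$ data matrices avoid any given null set. So the iteration is contracting at $(C(\omega),x(\omega))$ for every pattern in $\Sigma$.

Suppose that it is contracting for no other pattern. Take $\sigma\in\Sigma$, and let $\mathcal A$ be the set of patterns that reach the same leaf as $\sigma$. By Lemma \ref{lem:sign}, $\mathcal A$ is an affine subspace of $\mathbb F_2^{2r}$ of codimension at most $\kappa$. For that leaf, $g_0$ is nonzero at all patterns and the $f_i$ vanish identically in $\omega$. So $\mathcal A\cap\Sigma$ is cut out of $\mathcal A$ by the inequalities $g_i>0$, and it is an affine subspace as well.

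On the other hand, $\Sigma$ contains an $r$-dimensional affine subspace through $\sigma$: in each pair of coordinates, keep a zero entry fixed and let the other one vary. Thus $\mathcal A\cap\Sigma$ has dimension at least $r-\kappa\ge1$, and its cardinality is even. These sets partition $\Sigma$, which is impossible because $3^r$ is odd.

The iteration is therefore contracting for some pattern outside $\Sigma$. This remains true when $U'$ varies slightly, and then $C(\omega)$ covers an open set.
\end{proof}

\begin{lemma}\label{lem:weighted}
The weighted problem has a test family of order $r\geq1$ if $2r+1\le\min\{\ell,\,m-n+1\}$. It has one of order $1$ if $\ell=2$, $n\ge2$, $m\ge n+4$ and each class has at least three rows.
\end{lemma}

\begin{proof}
For the first claim, let the rows $1,\dots,2r+1$ belong to different classes. Choose a plane $\Pi$ on which the forms $Q_i(v)=v^TV_iv$, $i\le 2r+1$, are pairwise non-proportional. A generic plane will do, since the polynomials $Q_i(u)Q_j(v)-Q_j(u)Q_i(v)$, $i\ne j$, are nonzero. Let $K$ have a basis of $\Pi^\perp$ in $n-1$ of the other rows, and zeros elsewhere. If the only nonzero rows of $C_t$ are $c_1^T,\dots,c_{2r+1}^T$, then $\psi_t(v)=\sum_i(c_i^Tv)^2/Q_i(v)$.

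In orthonormal coordinates $(v_1,v_2)$ on $\Pi$, put
$$
 P_t(v)=v_1^2\prod_{j=1}^r q_j(v_1^2,v_2^2).
$$
The binary forms $Q_i$ are pairwise coprime. Partial fractions give $P_t/\prod_iQ_i=\sum_iG_i/Q_i$, with quadratic forms $G_i$ depending linearly on $P_t$. At $t=0$ no $G_i$ is a multiple of $Q_i$, because $Q_i$ does not divide $v_1^{4r+2}$. Hence $\lambda_i=\min G_i/Q_i$ is a simple eigenvalue of a definite pencil, and $G_i-\lambda_iQ_i=(c_i^Tv)^2$ with $c_i\ne0$ analytic in $t$. With these rows,
$$
 \psi_t=\frac{P_t}{Q_1\cdots Q_{2r+1}}-\sum_i\lambda_i .
$$
By Lemma \ref{lem:q}, this is a test family with $v_0=(0,1)^T$.

For the second claim, choose a three-dimensional $\Pi$ on which forms $Q_1,Q_2$ representing the two classes are not proportional. Reserve three rows of each class for $C_t$, and $n-2$ other rows for $K$. In a basis that diagonalizes both forms, $Q_1$ and $Q_2$ are independent linear forms in $p=(v_1^2,v_2^2,v_3^2)$ with positive coefficients. They have a common zero $p^*\in\R^3\setminus\{0\}$, and we number the coordinates so that $p_1^*p_2^*<0$. Put
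$$
 P_t=q_1(p_2,p_3)+p_1(\alpha p_2+\beta p_3),
$$
where $\beta>0$ is a constant and $\alpha=\alpha(t)$ is determined by $P_t(p^*)=0$. For small $\beta$ and $t$, the number $\alpha$ is close to $-p_2^*/p_1^*>0$.

Since $P_t(p^*)=0$, we can write $P_t=G_1Q_2+G_2Q_1$ with $G_i$ linear in $p$ and analytic in $t$. For a large constant $\lambda$, each $G_i+\lambda Q_i$ has positive coefficients. It is thus a sum of three squares of linear forms in $v$, analytic in $t$. After scaling, these provide the six rows, and $\psi_t=2\lambda+P_t/(Q_1Q_2)$. Lemma \ref{lem:q} gives the claim, with $v_0$ on the first coordinate axis.
\end{proof}

\begin{lemma}\label{lem:hankel}
If $m\ge n+3$, the Hankel problem has a test family of order $1$, and of every order $r\geq 1$ with $4r\le m-2n+1$.
\end{lemma}

\begin{proof}
Write Hankel matrices as $(h_{i+j})$, with indices starting from $0$. Let $K$ have $h_{n-2}=1$ and all other entries zero, with $K=0$ if $n=1$. Its range is spanned by the first $n-1$ canonical vectors, and its kernel by the last two.

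For $v=(0,\dots,0,x,-1)^T$, the number $\psi_t(v)$ is the least squared norm of a Hankel correction $Z$ with $(C_t+Z)v\in\mathrm{Range}(K)$. This condition says that the last $M+1$ terms of the corrected sequence, where $M=m-n+1$, form a geometric progression of ratio $x$. Let $\gamma_0,\dots,\gamma_M$ be these terms in $C_t$, and set the earlier ones to zero. The term $\gamma_i$ occurs
$$
 \delta_i=\min\{2n-1+i,\ n+1,\ M+1-i\}
$$
times in the matrix. Therefore
$$
 \psi_t=\sum_i\delta_i\gamma_i^2-\frac{(\sum_i\delta_i\gamma_ix^i)^2}{D(x^2)},
 \qquad D(p)=\sum_{i=0}^M\delta_ip^i .
$$

Let $W_t$ be the polynomial of degree at most $2r$ which interpolates $\sqrt D$, with multiplicities, at the zeros of $\pi_t(p)=p\prod_jq_j(p,1)$. It is real and, by Hermite's integral formula, analytic in $t$. As $4r\le M$, we can define the $\gamma_i$ by $\sum_i\delta_i\gamma_ix^i=W_t(x^2)$. Then $D-W_t^2=\pi_tR_t$ for a polynomial $R_t$ of degree at most $M-2r-1$, and
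$$
 \psi_t=\mathrm{const}+\pi_t(x^2)\,R_t(x^2)/D(x^2).
$$
It suffices to show that all $M-2r$ coefficients of $R_0$ are positive. The same then holds for $R_t$ with small $t$, so $x=\infty$ is not a global minimizer, and Lemma \ref{lem:q} gives a test family with $v_0$ corresponding to $x=0$.

Write $\sqrt D=\sum_i w_ip^i$, so that $W_0=\sum_{i\le2r}w_ip^i$. We must check that the coefficient of $p^j$ in $W_0^2$ is less than $\delta_j$ for $2r<j\le4r$. If $4r\le M-n$, then $D$ agrees through order $4r$ with $(1+p)/(1-p)$ for $n=1$, and with $(n+1)/(1-p)$ for $n\ge2$. The square roots of these series have positive coefficients. So $w_0,\dots,w_{4r}>0$, and the claim follows from $\delta_j=\sum_iw_iw_{j-i}$.

It remains to treat $r=1$ and $M\ge4$, where we need $2w_1w_2<\delta_3$ and $w_2^2<\delta_4$. For $n=1$ we have $w_1=1$, $w_2=1/2$, $\delta_3=2$ and $\delta_4\ge1$. For $n\ge2$, rescale so that $\delta_0=1$. The $\delta_i$ are nonincreasing, while $\delta_i/(M+1-i)$ is nondecreasing. Hence $\delta_2\ge3/5$, $\delta_3\ge2\delta_2/3$ and $\delta_4\ge\delta_2/3$. Since $w_1=\delta_1/2\le1/2$ and $0<w_2=\delta_2/2-\delta_1^2/8<\delta_2/2$, both inequalities hold.
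\end{proof}

\subsection{Existence and nonexistence of iterations}

We can now state how far the global convergence of \eqref{eq:FF} extends.

\begin{theorem}\label{thm:TLS}
The weighted problem has a globally and linearly convergent rational iteration if $\ell=1$, or if $\ell=2$ and $n=1$. No such iteration exists, in any dimension $d$, for the following problems:
\begin{itemize}
\item[\rm(a)] the weighted problem with $\ell\ge3$ and $m\ge n+2$;
\item[\rm(b)] the weighted problem with $\ell=2$, $n\ge2$, $m\ge n+4$ and at least three rows in each class;
\item[\rm(c)] the Hankel problem with $m\ge n+3$.
\end{itemize}
Moreover, let $r$ be equal to
$$
 \Big\lfloor\frac{\min\{\ell-1,\,m-n\}}{2}\Big\rfloor,\qquad 1,\qquad
 \max\Big\{1,\Big\lfloor\frac{m-2n+1}{4}\Big\rfloor\Big\}
$$
in these three cases, respectively. Every linearly convergent iteration with fewer than $r$ comparisons has an attracting fixed point at a non-global local minimizer of $\eta$, for a nonempty open set of data.
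\end{theorem}

\begin{proof}
The negative statements follow from Lemmas \ref{lem:key}, \ref{lem:weighted} and \ref{lem:hankel}.

If $\ell=1$, write $V_i=\rho_iV$. Then $\eta^2$ is the Rayleigh quotient of the pencil formed by $C^T\mathrm{Diag}(\rho_i^{-1})C$ and $V$. Inverse iteration for this pencil, normalized as in \eqref{eq:FF}, has the required properties.

Let $\ell=2$ and $n=1$, and let $Q_1,Q_2$ be the quadratic denominators of the two classes. At a stationary point $x$ we have, identically in $u$,
$$
 \phi(c,u)-\phi(c,x)=\frac{(u-x)^2(R_2u^2+R_1u+R_0)}{Q_1(u)Q_2(u)},
$$
where the $R_i$ are rational in $(c,x)$ with positive denominators. By Lemma \ref{lem:generic}, for almost all data $x$ is the solution if and only if $R_2>0$ and $4R_0R_2>R_1^2$. So the problem is basic, and Theorem \ref{thm:main} applies.
\end{proof}

For $n=1$ this settles the weighted problem for all covariances: the iteration exists exactly when $\ell\le2$. The boundary is not the one at which spurious local minimizers appear. By the partial fraction argument of Lemma \ref{lem:weighted}, for $\ell=2$ every quotient of a quartic by $Q_1Q_2$ equals $\eta^2$, up to a constant, for suitable data. Such a quotient can have two local minima of different heights.

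The hypothesis of linear convergence cannot be omitted when $d\ge3$, by part 1 of Theorem \ref{thm:main}. For scalar iterations, which are the setting of McMullen's theorem, it is not needed.

\begin{theorem}\label{thm:scalar}
Let $n=1$. For the weighted problem with $\ell\ge3$, and for the Hankel problem with $m\ge4$, no rational iteration of dimension one is globally convergent.
\end{theorem}

\begin{proof}
Suppose that $T$ is globally convergent. For almost every $c$, its numerator and denominator are coprime in $z$, so $T_c=T(c,\cdot)$ is defined at $\xi(c)$ and fixes it. Take the family $(C(\omega),x(\omega))$ from the proof of Lemma \ref{lem:key}, with $r=1$. As in Step 3, $T$ fixes $x(\omega)$ identically, and
$$
 T_c(T_c(x+h))=x+h+\sum_{j\ge1}a_j(\omega)h^j ,
$$
where the $a_j$ are quotients of analytic functions. They do not all vanish identically, because an involution is not globally convergent. Let $a_j$ be the first nonzero one.

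Choose four points $\omega$ as in Step 3, with data for which global convergence holds. At the point with $\sigma\notin\Sigma$, the fixed point $x$ cannot attract an interval. So $j$ is odd and $a_j>0$ there. By Lemma \ref{lem:sign}, the product of the four values of $a_j$ is positive, so $a_j>0$ for some $\sigma\in\Sigma$ too. For those data the solution repels on both sides, and an orbit can converge to it only by landing on it. Only countably many orbits do so, which is a contradiction.
\end{proof}

\begin{remark}\label{rem:LS}
\rm The theorem of \cite{FF} holds for every well posed problem and uses the least squares solution $x_\LS$ as starting point. That statement does not extend either. Consider the Hankel problem with $n=1$ and $m\ge4$, and let a rational iteration be contracting at the solution whenever the latter is the unique, nondegenerate minimizer of $\eta$. Take the family $C_t$ of Lemma \ref{lem:hankel} with $r=1$. For graded $t$, \eqref{eq:SC} holds at $(C_t,0)$ for three patterns, hence by Lemma \ref{lem:sign} for the fourth, where $0$ is not a global minimizer. In this family $\gamma_i=0$ for odd $i$, so $x_\LS=0$. For all nearby data, the iteration started at $x_\LS$ converges to a point near $0$ which is not the solution.
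\end{remark}

\section{Conclusions}

A rational iteration can converge globally and linearly exactly when global optimality is a conjunction of polynomial inequalities among the candidates. Classical TLS has this property. It is lost with three different row covariances, already for three equations in one unknown, and with Hankel structure. In the problems (a)--(c) of Theorem \ref{thm:TLS}, no rational step length or finite memory restores it. For the Hankel problem with fixed $n$, the number of comparisons needed in one step grows at least linearly with $m$.

These statements have limits. They do not cover auxiliary variables that fail to converge, or whose limit is not rational in the data and the solution, as can happen for the dual variables of a semidefinite relaxation. They do not cover comparisons that become ties at the solution, such as the usual line search tests. Apart from Remark \ref{rem:LS}, they do not exclude success from a specially chosen starting point. We have not classified the weighted problems with $n\ge2$ and two classes, one of which has at most two rows, nor the values of $m$ below the thresholds of Theorem \ref{thm:TLS}. Finally, the iterations of Appendix \ref{app} only prove existence. They take very small steps and are not meant for computation.

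\appendix

\section{An iteration on a circle}\label{app}

Here we prove the existence statements of Theorem \ref{thm:main}. Apart from $c,\phi,\xi,\VV$ and the dimensions, the notation is independent of the previous sections. We place the candidates on a circle and let a point travel around it. Each candidate carries a small trap, and further variables push the point out of every trap but the right one.

\subsection{Preliminaries}

The construction uses several small parameters, which must be rational in the data.

\begin{lemma}\label{lem:small}
Suppose that, for almost every $c$, a semialgebraic condition on $(c,\varepsilon)$ holds for all sufficiently small $\varepsilon>0$. Then there is a rational function $\varepsilon(c)$ which is positive and satisfies the condition for almost every $c$.
\end{lemma}

\begin{proof}
Let $\varepsilon_0(c)$ be the largest number in $[0,1]$ such that the condition holds on $(0,\varepsilon_0)$. This function is semialgebraic and almost everywhere positive. So it satisfies, almost everywhere, an equation $\sum_{i=0}^ka_i(c)\varepsilon_0^i=0$ with polynomial coefficients and $a_0\not\equiv0$. Then $|a_0|\le\varepsilon_0\sum_{i\ge1}|a_i|$, and we can take $\varepsilon=a_0^2/\big((k+1)\sum_{i\geq0}a_i^2\big)$.
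\end{proof}

\begin{lemma}\label{lem:mono}
Let $u_{k+1}=F_k(u_k)$ be a bounded real sequence, where each $F_k$ is nondecreasing. Let $s_k\ge0$ with $\sum s_k=\infty$. Suppose that, for all large $k$, $F_k(u)\ge u+s_k$ on a fixed neighborhood of $\bar u$. Then $\bar u\notin[\liminf u_k,\limsup u_k]$. The same holds if $F_k(u)\le u-s_k$ there.
\end{lemma}

\begin{proof}
Let $[\bar u-h,\bar u+h]$ lie in the neighborhood. If $\limsup u_k\ge\bar u$, some late term exceeds $\bar u-h$. The sequence then increases until it passes $\bar u+h$, and by monotonicity it never returns below that point. The other case is symmetric.
\end{proof}

The generic fiber of $\VV$ consists of finitely many points, say $D$, over the algebraic closure of $\R(c)$. Choose $a\in\R^n$ so that $a^Tx$ separates them. Interpolation gives polynomials $p(\tau)$, $X(\tau)$ and $F(\tau)$, with coefficients rational in $c$, having the following properties. The polynomial $p$ is monic of degree $D$, while the vector $X$ and the scalar $F$ have degree less than $D$. For almost every $c$, the real zeros $\tau_j$ of $p$ are simple, the candidates are the points $X(\tau_j)$, and
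$$
 a^TX(\tau_j)=\tau_j,\qquad F(\tau_j)=\phi(c,X(\tau_j)).
$$
Let $\tau_1$ correspond to the solution. If $D=1$, then $\xi$ is rational and $T=\xi(c)$ will do. So let $D\ge2$; then $a^TX(\tau)=\tau$ identically.

Let the columns of $B$ be a basis of the orthogonal complement of $a$ in $\R^d$. The change of variables $z=X(\tau)+Bw$ is polynomial, with a polynomial inverse. It thus suffices to construct an iteration in $(\tau,w)$ converging to $(\tau_1,0)$. Any entries of $w$ that we do not need are mapped to zero.

Write $\tau=\tan\theta$ with $\theta\in\R/\pi\mathbb Z$, and $\tau_j=\tan\theta_j$. For a parameter $0<\gamma\le1$, consider the arcs
$$
 I_j=\{\theta:\ |\tan(\theta-\theta_j)|\le\gamma\}.
$$
Every requirement imposed below on a small parameter is a first-order statement about $c$, the earlier parameters, and rational functions of $w$ and of tangents of angles. It is therefore semialgebraic, by the Tarski--Seidenberg theorem. Applying Lemma \ref{lem:small} to the parameters in turn makes all of them rational in $c$, and we may argue for one generic $c$.

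\subsection{Two detectors}

A {\em detector} is a map $w\mapsto G(\theta,w)$, rational in $(c,\tau,w)$ and analytic for all $(\theta,w)$, such that $\|G\|\le2$, $G(\theta,0)=0$ and $\partial_wG(\theta,0)$ is invertible. In addition, the following must hold for some $\beta\in(0,1]$.
\begin{itemize}
\item[(D1)] If $\theta\in I_1$ and $w\ne0$, then $\|G(\theta,w)\|<\|w\|$.
\item[(D2)] Let $j\ne1$, $\vartheta_k\in I_j$ and $w_{k+1}=G(\vartheta_k,w_k)$. If no $w_k$ has a zero entry, then $\liminf_{K\to\infty}\frac1K\sum_{k<K}\|w_k\|^2\ge\beta$.
\end{itemize}

\begin{lemma}\label{lem:det1}
If the problem is basic with $s$ inequalities, then for small $\gamma$ there is a detector on $\R^s$ such that $\partial_wG(\theta_1,0)$ has spectral radius less than one.
\end{lemma}

\begin{proof}
Evaluate the given polynomials $g_i$ at $(c,X(\tau))$, and put $\hat g_i=g_i/(1+g_i^2)$. These functions are analytic on the circle, with $|\hat g_i|\le1/2$, and by (P) they do not vanish at any $\theta_j$. Choose $\nu$, and then $\gamma$, so small that all $\hat g_i$ are positive on $I_1$, while on each other arc one of them stays below $-\nu$. Set
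$$
 G(\theta,w)=\frac{\mathrm{Diag}(1-\hat g_i(\theta))\,w}{1+\|w\|^2}.
$$
Only (D2) needs proof. On $I_j$, $j\neq1$, one entry of $w_k$ is multiplied at every step by at least $(1+\nu)\exp(-\|w_k\|^2)$. That entry is nonzero and bounded, so (D2) holds with $\beta=\nu/2\le\log(1+\nu)$.
\end{proof}

\begin{lemma}\label{lem:det2}
For every problem and small $\gamma$, there is a detector on $\R^2$.
\end{lemma}

\begin{proof}
Let $e=D-1$, and define
\begin{align*}
 P(\tau,u)&=\Big(\frac{p(u)-p(\tau)}{u-\tau}\Big)^2+\mu\big(F(u)-F(\tau)\big),\\
 q(\theta,\alpha)&=\lambda\,(\cos\theta\cos\alpha)^{2e}\,P(\tan\theta,\tan\alpha).
\end{align*}
The polynomial $P$ is monic of degree $2e$ in $u$, and $q$ is a trigonometric polynomial. For $\tau=\tau_1$, the square vanishes only at the real points $u=\tau_j$, $j\ne1$, where $F(u)>F(\tau_1)$. So $q(\theta_1,\cdot)>0$ for small $\mu>0$ and any $\lambda>0$. For $j\ne1$ we have $P(\tau_j,\tau_1)<0$, so $q(\theta_j,\cdot)$ takes both signs.

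Choose $\lambda$ so small that $|\partial_\alpha q|\le1$. Then choose $\nu\le1$, and after it $\gamma$, so small that:
\begin{itemize}
\item $q^2>3\nu$ whenever $\theta\in I_1$;
\item for $j\ne1$, $q(\theta_j,\cdot)$ takes values above $\sqrt\nu$ and below $-\sqrt\nu$, and $|q(\theta,\alpha)-q(\theta_j,\alpha)|\le\sqrt\nu/3$ for all $\theta\in I_j$ and all $\alpha$.
\end{itemize}
Regard $w$ as a complex number with argument $\alpha$, and put
$$
 \chi=\frac{|w|^2}{1+|w|^2},\qquad
 G(\theta,w)=\frac{(1+\nu\chi^{2e})\,w}
 {\big(1+\mathrm i\,\chi^eq(\theta,\alpha)\big)\big(1+|w|^{4e+2}\big)} .
$$
This map is rational and analytic, because $|w|^{2e}q$ is a form of degree $2e$ in the real and imaginary parts of $w$. Also $|G|\le2$ and $\partial_wG(\theta,0)=I$. Property (D1) follows from $(1+\nu\chi^{2e})^2\le1+3\nu\chi^{2e}$.

Consider a sequence as in (D2). Then $\sum_k\chi_k^e=\infty$. Otherwise $w_k\to0$, while the ratios $|w_{k+1}|/|w_k|=1+O(\chi_k^{2e})$ have a nonzero infinite product. The arguments, lifted to the real line, satisfy
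$$
 \alpha_{k+1}=\alpha_k-\arctan\big(\chi_k^e\,q(\vartheta_k,\alpha_k)\big),
$$
and for fixed $\chi_k,\vartheta_k$ the right-hand side is nondecreasing in $\alpha_k$. A point where $q(\theta_j,\cdot)>\sqrt\nu$ cannot be crossed upward, and one where $q(\theta_j,\cdot)<-\sqrt\nu$ cannot be crossed downward. By periodicity, the sequence $\alpha_k$ is bounded. By Lemma \ref{lem:mono}, all its limit points satisfy $|q(\theta_j,\cdot)|\le\sqrt\nu/3$.

Hence $q(\vartheta_k,\alpha_k)^2\le\nu/2$ for large $k$, and then
$$
 |w_{k+1}|\ge\Lambda(w_k)\,|w_k|,\qquad
 \Lambda(w)=\frac{1+\nu\chi^{2e}}{(1+\nu\chi^{2e}/4)(1+|w|^{4e+2})}.
$$
Choose $\beta_0\le1$ so small that $\Lambda>1$ for $0<|w|\le\beta_0$. The sequence cannot remain in that region, and $\Lambda\ge2^{-4e-3}$ for $|w|\le2$. So eventually $|w_k|\ge2^{-4e-3}\beta_0$, which gives (D2).
\end{proof}

\subsection{The iteration}

Let $Q(\theta)=\cos^{2D}\!\theta\;p(\tan\theta)^2$. This trigonometric polynomial has double zeros at the $\theta_j$ and is positive elsewhere. Let $H=Q-\delta Q'$, where primes denote derivatives in $\theta$. Given a detector $G$, we iterate the map
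\begin{equation}\label{eq:circle}
 (\theta,w)\ \mapsto\
 \Big(\theta+\arctan\big(\varepsilon(H(\theta)+\|w\|^2)\big),\ G(\theta,w)\Big).
\end{equation}
It is rational in $(\tau,w)$, by the addition formula for the tangent. The parameters are chosen in the following order.
\begin{enumerate}
\item Take $\gamma$ small enough for the detector, and so small that the arcs are disjoint, $Q''>0$ on $I_1$, and $Q'^2>QQ''$ on $I_1\setminus\{\theta_1\}$.
\item Take $\delta$ so small that $H>0$ outside the interiors of the arcs, and $\delta\max|Q'|<\beta/2$.

On $I_1$ the function $Q/Q'$ is increasing. So $H$ has exactly two zeros there, $\theta_1$ and some $\theta_*>\theta_1$. It is negative only between them, and $H'(\theta_1)<0<H'(\theta_*)$. Let $-h=H(\bar\theta)$ be its minimum on $I_1$. Let $\rho$ be the minimum of $\|w\|^2-\|G(\theta,w)\|^2$ for $\theta\in I_1$ and $h\le\|w\|^2\le4$; it is positive by (D1).
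\item Take $\varepsilon\le1/4$ so small that
$$
 \varepsilon\max|H'|<1,\qquad
 \varepsilon\,(4+\max|H|)\,(3+4/\rho)<\gamma/2 .
$$
\end{enumerate}

\begin{theorem}\label{thm:circle}
Almost every orbit of \eqref{eq:circle} avoids $\tau=\infty$ and converges to $(\theta_1,0)$.
\end{theorem}

\begin{proof}
The map is analytic, and its Jacobian is invertible when $w=0$. Hence preimages of null sets are null. We may therefore discard the orbits that meet $\tau=\infty$, and those along which an entry of $w$ vanishes. Let $(\vartheta_k,w_k)$ be any other orbit, with $\vartheta_k$ lifted to the real line. For $k\ge1$ we have $\|w_k\|\le2$.

The first component of \eqref{eq:circle} is increasing in $\theta$. So the endpoints of the arcs, where $H>0$, are never crossed backward. Between the arcs the steps are bounded below by a positive number. Thus either $\vartheta_k\to+\infty$, or $\vartheta_k$ eventually stays in one lifted arc.

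Suppose that $\vartheta_k\to+\infty$. Then the orbit enters a lift of $I_1$ from the left. The left half of this arc has length $\arctan\gamma\ge\gamma/2$. By the choice of $\varepsilon$, the orbit is still in that half after $\lceil4/\rho\rceil$ further steps, and by then $\|w_k\|^2\le h$. But the set
$$
 \{(\theta,w):\ \theta\in I_1,\ \theta\le\bar\theta,\ \|w\|^2\le h\}
$$
is invariant, by (D1), monotonicity, and the inequality $H(\bar\theta)+\|w\|^2\le0$. This is a contradiction.

The orbit cannot stay in an arc $I_j$ with $j\ne1$ either. Indeed,
$$
 \vartheta_{k+1}-\vartheta_k\ge\varepsilon\big(\|w_k\|^2/2-\delta\max|Q'|\big),
$$
and by (D2) the sum of these steps would diverge.

So the orbit eventually stays in $I_1$. By (D1) and compactness, $w_k\to0$. By Lemma \ref{lem:mono}, $\vartheta_k$ converges to $\theta_1$ or to $\theta_*$. We exclude the second limit by the argument that \cite{LSJR} uses for gradient descent. At the fixed point $(\theta_*,0)$ the map is a local diffeomorphism with the eigenvalue $1+\varepsilon H'(\theta_*)>1$. By the center-stable manifold theorem \cite[Thm.\ III.7]{Shub}, the points whose orbits remain in a small neighborhood of it lie on a submanifold of positive codimension. The iterated preimages of that submanifold form a null set.
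\end{proof}

With the detector of Lemma \ref{lem:det2}, Theorem \ref{thm:circle} gives part 1 of Theorem \ref{thm:main}. With that of Lemma \ref{lem:det1}, the Jacobian of \eqref{eq:circle} at $(\theta_1,0)$ is block diagonal, with blocks $1+\varepsilon H'(\theta_1)\in(0,1)$ and $\partial_wG(\theta_1,0)$. Its spectral radius is less than one, and this completes the proof of part 2.

\end{document}
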